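\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\matC}{\mathbf{C}}
\newcommand{\matD}{\mathbf{D}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matU}{\mathbf{U}}
\newcommand{\matV}{\mathbf{V}}
\newcommand{\matW}{\mathbf{W}}
\newcommand{\matLambda}{\mathbf{\Lambda}}
\newcommand{\matNull}{\mathbf{0}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}

\title{Analysis of a Symmetric PCA Objective Function by Plane Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fully symmetric learning rules for principal component analysis can
be obtained from the sum of the squared variances along $m$
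orthonormal axes. Möller (2020) showed that this function has a local
maximum exactly where the axes are the $m$ principal eigenvectors,
taken in any order. His proof parametrizes all critical points and
expands the function to second order around each of them.

Here we give a short proof. Rotating two axes in their common plane
transfers variance from one to the other. Unless the axes are the
principal eigenvectors, some arbitrarily small transfer increases the
objective function; compactness gives the converse. The argument
requires no knowledge of the critical points. Two brief computations
recover the rest of the original result, namely the set of critical
points and the negative definite Hessian at the maxima.
\end{abstract}

\tableofcontents

%======================================================================
\section{Introduction}
%======================================================================

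The summed variance along $m$ orthonormal axes depends only on their
span. Learning rules which maximize it can therefore identify the
principal subspace, but not the individual eigenvectors \citep{Oja89}.
The usual way to obtain principal component analysis (PCA) is to give
each axis its own fixed weight \citep{Oja92,Xu93}.
\citet{Moeller20a} proposed to square the variances instead, which
keeps all axes interchangeable. His main result is that the local
maxima of this function under the orthonormality constraint are
exactly the principal eigenvectors, in arbitrary order and with
arbitrary signs. The Hessian is negative definite there, while every
other critical point has a direction of positive curvature.

The original proof (sections 5, 7.8, 8.2, and 8.4 of that paper, with
lemmata from its appendix) eliminates Lagrange multipliers and
expresses the critical points by permutation matrices and orthogonal
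blocks. It then expands the function along a general tangent step,
projected back onto the constraint. Most of the effort is spent on
critical points where several variances coincide. The subsequent
analysis of a modified function by \citet{Moeller20b} builds on the
same expansion. We know of no other proof of the full statement.

Our goal is to replace this machinery by a rotation in a single plane.
The tool is classical. For a complete set of axes, the objective
function is the quantity increased by the eigenvalue method of
\citet{Jacobi1846}; the corresponding gradient flow was studied by
\citet{Chu90}. The closest earlier argument is the proof of the
spectral theorem by \citet{Wilf81}, who combines compactness with one
Jacobi rotation. He uses a complete set of axes, and his rotation need
not be small, so the argument concerns {\em global} extrema.
\citet{Li19} apply plane rotations to the tensor version of the
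function with fewer axes than dimensions, in order to analyze an
algorithm. They complete the axes to a basis and rotate the same pairs
as we do. What we add is the observation that the {\em local} maxima
can be read off from the sign of the transferred variance: a sum of
squares grows whenever something is moved from one entry to another
which is at least as large. This principle of transfers is familiar
from the theory of majorization \citep{Marshall11}. It includes equal
entries, so coinciding variances need no separate treatment.

Sections \ref{sec_notation} and \ref{sec_objective} introduce the
notation and the objective function. Section \ref{sec_fp} determines
the critical points. The proof of the main result is given in sections
\ref{sec_prep} to \ref{sec_principal} and is independent of section
\ref{sec_fp}. Section \ref{sec_curvature} adds the Hessian at the
maxima, and section \ref{sec_summary} collects the statements in one
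theorem. Apart from elementary calculus, we use only the spectral
theorem and the existence of extrema of continuous functions on
compact sets.

%======================================================================
\section{Notation}\label{sec_notation}
%======================================================================

The covariance matrix $\matC$ is symmetric and of size $n\times n$. It
has orthonormal eigenvectors $\vecv_1,\ldots,\vecv_n$, which form the
columns of $\matV$. Like \citet{Moeller20a}, we assume that the
corresponding eigenvalues satisfy
\begin{equation}
  \lambda_1>\ldots>\lambda_n>0 .
\end{equation}
Let $1\le m\le n$. A {\em weight matrix} is an $n\times m$ matrix
$\matW=(\vecw_1,\ldots,\vecw_m)$ with $\matW^T\matW=\matI_m$. The
weight matrices form the Stiefel manifold, which is compact. We call
$\matW$ {\em principal} if its columns are
$\pm\vecv_1,\ldots,\pm\vecv_m$ in some order.

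Given $\matW$, we complete its columns to an orthonormal basis
$\vecw_1,\ldots,\vecw_n$ of $\mathbb{R}^n$ and write
\begin{equation}
  h_{ij}=h_{ji}=\vecw_i^T\matC\vecw_j,
  \qquad
  d_j=\begin{cases}h_{jj}&\text{for } j\le m,\\
                   0&\text{for } j>m.\end{cases}
\end{equation}
We refer to $h_{jj}$ as the {\em variance} of $\vecw_j$. Note that
$d_j>0$ for $j\le m$, and that
\begin{equation}\label{eq_Cw}
  \matC\vecw_i=\sum_{j=1}^n h_{ij}\vecw_j .
\end{equation}
When we move along a curve $\matW(t)$ with $\matW(0)=\matW$, symbols
without the argument $t$ keep their values from $t=0$.

%======================================================================
\section{Objective Function}\label{sec_objective}
%======================================================================

We study the function
\begin{equation}\label{eq_J}
  J(\matW)=\frac14\sum_{j=1}^m(\vecw_j^T\matC\vecw_j)^2
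\end{equation}
on the Stiefel manifold. Along a smooth curve of weight matrices we
write $\Delta J=J(\matW(t))-J(\matW)$. The matrix $\matW$ is a
{\em critical point} if the first derivative of $\Delta J$ at $t=0$
vanishes for all such curves. In this case the second derivative is a
quadratic form in $\dot{\matW}(0)$, the {\em Hessian}.

The simplest of the learning rules which \citet{Moeller20a} derives
from \eqref{eq_J} is
\begin{equation}\label{eq_rule}
  \tau\dot{\matW}=\matC\matW\matD-\matW\matD\matW^T\matC\matW,
  \qquad \matD=\operatorname{diag}(d_1,\ldots,d_m),
\end{equation}
where $\tau$ is a time constant and $\matD$ is evaluated at the
current $\matW$.

%======================================================================
\section{Fixed Points of the Objective Function}\label{sec_fp}
%======================================================================

The velocity of a curve of weight matrices has the coordinates
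$x_{ji}=\vecw_j^T\dot{\vecw}_i(0)$, where $i\le m$ and $j\le n$.
Differentiating the constraint gives
\begin{equation}\label{eq_skew}
  x_{ji}=-x_{ij}\qquad\text{for } i,j\le m .
\end{equation}
The velocity is thus determined by the $x_{ji}$ with $(i,j)$ in
$\mathcal{P}=\{(i,j): 1\le i\le m,\ i<j\le n\}$. From \eqref{eq_Cw}
and \eqref{eq_skew} we get
\begin{equation}\label{eq_first}
  \frac{d}{dt}\Delta J\Big|_{t=0}
  =\sum_{i=1}^m d_i\,\dot{\vecw}_i(0)^T\matC\vecw_i
  =\sum_{(i,j)\in\mathcal{P}}(d_i-d_j)\,h_{ij}\,x_{ji},
\end{equation}
which is the matrix case of the gradient computed by \citet{Li19}. A
rotation in the plane of $\vecw_i$ and $\vecw_j$, see
\eqref{eq_rot} below, has $x_{ji}=1$ and all other coordinates in this
sum equal to zero. Therefore $\matW$ is critical if and only if
\begin{equation}\label{eq_crit}
  (d_i-d_j)\,h_{ij}=0\qquad\text{for all } i\le m,\ j\le n .
\end{equation}
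The left-hand side is also the scalar product of $\vecw_j$ with column
$i$ of the right-hand side of \eqref{eq_rule}. Hence the critical
points are the fixed points of the learning rule on the manifold.

By \eqref{eq_Cw}, condition \eqref{eq_crit} says that $\matC\vecw_i$
is a combination of those $\vecw_j$ for which $d_j=d_i$. These are
columns of $\matW$, since $d_i>0$. So {\em $\matW$ is critical if and
only if, when its columns are grouped by their variance, each group
spans an invariant subspace of $\matC$.}

An invariant subspace is the span of some of the $\vecv_k$. In matrix
form, the critical points are therefore
\begin{equation}\label{eq_blocks}
  \matW=\matV\matP\begin{pmatrix}\matU\\ \matNull\end{pmatrix}\matP^* .
\end{equation}
Here the permutation matrix $\matP$ selects the eigenvectors, and the
permutation matrix $\matP^*$ orders the columns. The matrix $\matU$ is
block-diagonal with orthogonal blocks $\matU_l$ such that
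$\matU_l^T\matLambda_l\matU_l$ has a constant diagonal, where
$\matLambda_l$ is the diagonal matrix of the eigenvalues selected for
block $l$. (Blocks may share the same constant, since a sum of
invariant subspaces is invariant.) This is the description found by
\citet[sec.~7.8]{Moeller20a}. Such blocks exist in every size
(Lemma~\ref{lemma_equal}), but we will not need this.

%======================================================================
\section{Behavior of the Constrained Objective Function}
\label{sec_behavior}
%======================================================================

\subsection{Preparatory Computations}\label{sec_prep}

For $i\le m$ and $j\ne i$, we rotate two vectors of the basis,
\begin{equation}\label{eq_rot}
  \vecw_i(t)=\vecw_i\cos t+\vecw_j\sin t,\qquad
  \vecw_j(t)=\vecw_j\cos t-\vecw_i\sin t,
\end{equation}
and keep the others. The basis stays orthonormal, so its first $m$
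vectors form a weight matrix $\matW(t)$. Multiplying out, we find that
the two variances become $h_{ii}+s$ and $h_{jj}-s$, where
\begin{equation}\label{eq_s}
  s=h_{ij}\sin 2t+(h_{jj}-h_{ii})\sin^2 t .
\end{equation}
Vector $i$ changes $4J$ by $2d_is+s^2$. Vector $j$ changes it by
$-2d_js+s^2$ if $j\le m$, and by $0=-2d_js$ if $j>m$. For every $t$ we
thus have
\begin{equation}\label{eq_transfer}
  \boxed{\;4\,\Delta J\;\ge\;2(d_i-d_j)\,s+s^2 .\;}
\end{equation}

\subsection{Non-Principal Weight Matrices}\label{sec_nonprincipal}

Let $\matW$ be any weight matrix which is not principal.

\paragraph{Case 1: Some column $\vecw_i$ is not an eigenvector.}
By \eqref{eq_Cw}, there is a $j\ne i$ with $h_{ij}\ne0$. We may assume
$d_i\ge d_j$, since otherwise $j\le m$ and we can exchange the names
of the two indices. Let $t$ have the sign of $h_{ij}$. For small $|t|$
we have $s=2h_{ij}t+O(t^2)\ge|h_{ij}t|$, so \eqref{eq_transfer} gives
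\begin{equation}
  4\,\Delta J\ge s^2\ge h_{ij}^2\,t^2 .
\end{equation}

\paragraph{Case 2: All columns are eigenvectors.}
We complete the basis with the remaining eigenvectors. Since $\matW$
is not principal, some omitted eigenvalue exceeds some selected one:
$h_{jj}>h_{ii}$ for a pair $i\le m<j$. Now $h_{ij}=0$ and $d_j=0$, so
\eqref{eq_s} and \eqref{eq_transfer} give
\begin{equation}
  4\,\Delta J\ge 2d_i\,(h_{jj}-h_{ii})\sin^2t .
\end{equation}

In both cases there is a $c>0$ such that $\Delta J\ge c\,t^2$ for all
small $t$ of a suitable sign. Hence $\matW$ is not a local maximum. If
$\matW$ is a critical point, the second derivative along this rotation
is at least $2c>0$.

\subsection{Principal Weight Matrices}\label{sec_principal}

By compactness, $J$ attains a global maximum. According to section
\ref{sec_nonprincipal}, this can only happen at principal matrices.
All of them have the same value $\frac14\sum_{j\le m}\lambda_j^2$, so
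all of them are global maxima. They are strict local maxima because
there are only finitely many. This proves that the local maxima are
exactly the principal matrices.

\subsection{Curvature at the Maxima}\label{sec_curvature}

It remains to show that the maxima are non-degenerate. Let $\matW$ be
principal, complete the basis with eigenvectors, and take any smooth
curve of weight matrices through $\matW$, with velocity coordinates
$x_{ji}$ as in \eqref{eq_skew}. The basis vector $\vecw_j$ has the
eigenvalue $h_{jj}$, and $\vecw_i(t)$ has unit length. Thus for
$i\le m$,
\begin{align}
  \vecw_i(t)^T\matC\vecw_i(t)
  &=d_i+\sum_{j\ne i}(h_{jj}-h_{ii})\,\bigl(\vecw_j^T\vecw_i(t)\bigr)^2
  \nonumber\\
  &=d_i+t^2\sum_{j\ne i}(h_{jj}-h_{ii})\,x_{ji}^2+O(t^3).
\end{align}
We square, sum over $i$, and combine the terms $(i,j)$ and $(j,i)$ for
$i,j\le m$ by \eqref{eq_skew}:
\begin{equation}
  \Delta J=-\frac{t^2}{2}\sum_{(i,j)\in\mathcal{P}}
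  (d_i-d_j)(h_{ii}-h_{jj})\,x_{ji}^2+O(t^3).
\end{equation}
The coefficient $(d_i-d_j)(h_{ii}-h_{jj})$ equals
$(h_{ii}-h_{jj})^2>0$ for $j\le m$ and $h_{ii}(h_{ii}-h_{jj})>0$ for
$j>m$. The Hessian is therefore negative definite.

\subsection{Summary}\label{sec_summary}

We have proved the result of \citet{Moeller20a}:

\begin{theorem}
Let $\matC$ be symmetric with eigenvalues
$\lambda_1>\ldots>\lambda_n>0$, let $1\le m\le n$, and consider
$J(\matW)=\frac14\sum_{j=1}^m(\vecw_j^T\matC\vecw_j)^2$ under the
constraint $\matW^T\matW=\matI_m$.
\begin{enumerate}
\item[(a)] $\matW$ is a local maximum if and only if its columns are
  $\pm\vecv_1,\ldots,\pm\vecv_m$ in some order. All these points are
  global maxima, they are isolated, and their Hessian is negative
  definite.
\item[(b)] At every other critical point, the Hessian is positive in
  the direction of some plane rotation. Such a point is a saddle point
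  or a local minimum.
\item[(c)] The critical points are exactly the matrices
  \eqref{eq_blocks}.
\end{enumerate}
\end{theorem}

Part (a) was shown in sections \ref{sec_nonprincipal} to
\ref{sec_curvature}, part (b) in section \ref{sec_nonprincipal}, and
part (c) in section \ref{sec_fp}.

%======================================================================
\section{Unresolved Issues}
%======================================================================

Like the original result, the theorem describes the objective function
on the Stiefel manifold. We have not studied how the learning rules
behave away from the manifold, with finite step size, or in online
form. The speed of convergence for nearby eigenvalues, which is
addressed by \citet{Moeller20b}, is also outside the scope of this
work.

%======================================================================
\section{Conclusion}
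%======================================================================

The PCA property of the objective function \eqref{eq_J} follows from
the scalar inequality \eqref{eq_transfer}. Its linear term rewards the
transfer of variance to the stronger of two axes, where the unused
basis vectors count as axes of strength zero. Its quadratic term
breaks ties between axes of equal variance, which explains why the
additional critical points are never maxima. Since the inequality
holds at every weight matrix, the maxima can be found without Lagrange
multipliers, without a parametrization of the critical points, and
without a projection onto the manifold.

%======================================================================
%======================================================================
\appendix
\section{Lemma on Equal Variances}
%======================================================================

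This lemma is not used in the proof of the theorem.
\citet{Moeller20a} obtains blocks for \eqref{eq_blocks} from Hadamard
matrices, which exist only in certain sizes. In fact, any selection of
eigenvectors can form a block. The statement is a special case of a
theorem of \citet{Horn54}; we include the standard argument by
rotations.

\begin{lemma}\label{lemma_equal}
Every subspace of\/ $\mathbb{R}^n$ has an orthonormal basis whose
vectors all have the same variance.
\end{lemma}

\begin{proof}
By compactness, some orthonormal basis of the subspace minimizes the
sum of the squared variances. Suppose that two of its vectors have
variances $h_{ii}\ne h_{jj}$, and rotate them by \eqref{eq_rot}. As
$t$ runs from $0$ to $\pi/2$, the transfer \eqref{eq_s} passes
continuously from $0$ to $h_{jj}-h_{ii}$. At some angle the two
variances are therefore equal. This lowers the sum of their squares by
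$\frac12(h_{ii}-h_{jj})^2$, a contradiction.
\end{proof}

\end{document}
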